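\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\HT}{\mathsf H_\lambda}
\newcommand{\xK}{\hat x^{\mathrm K}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\title{Data-Driven Kalman Filtering from a Number of State Samples\\ Nearly Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
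\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many measurements of the state are needed to learn the Kalman filter of an unknown linear system whose inputs and outputs are recorded at every step. Let $d$ be the total number of states, inputs and outputs, and let $\tau$ be the memory of the system. If consecutive state samples are $L_1,\dots,L_N$ steps apart, put $N_\tau=\sum_i\min\{1,L_i/\tau\}$. We give a polynomial-time algorithm whose error covariance is at most $1+\epsilon$ times that of the Kalman filter, in every direction of the state space, as soon as $N_\tau\ge\widetilde O(d/\epsilon)$. Apart from the spacing of the samples, memory and conditioning enter only through logarithms. The plant may be unobservable or open-loop unstable, and the noise covariances are unknown. For every sampling schedule, $N_\tau=\Omega(d/\epsilon)$ is necessary in the worst case. Thus one state sample per memory length is nearly as good as the whole state trajectory. The proof rests on a new property of Kalman filters: in a multiwavelet basis adapted to any input-output spectrum, the coefficient blocks of the filter have low rank, and their ranges are spread evenly over the state space.
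\end{abstract}

\section{Introduction}

The Kalman filter recovers the state of a linear system from its inputs and outputs, provided that a model is available \cite{kalman,am}. If the model is unknown and the state has a physical meaning, input-output data cannot replace it, because they do not change under a change of state coordinates. The state itself must sometimes be measured, and these measurements are usually the expensive ones.

Existing guarantees for learned filters fall into two groups. The first concerns \emph{coordinate-free estimation}, in which one predicts the output or recovers the state up to a similarity transformation \cite{tmp,tp,sattar}. The second concerns \emph{estimation in prescribed coordinates}. Here Revach et al.\ \cite{revach} train on complete state trajectories, and Zhang et al.\ \cite{zhb} assume access to the state estimation error. Duan et al.\ \cite{duan} introduced the setting studied below, with frequent input-output samples and $N$ infrequent state samples. They bounded the distance to the optimal error covariance by $O(N^{-1/2})$ for stable, observable systems with known noise covariances. Their sample requirement depends on the smallest singular value of the observability matrix. More recently, Ye et al.\ \cite{ye} showed that outputs alone force linear regret in state estimation. They obtained $\widetilde O(\sqrt T)$ regret over $T$ steps by fitting a truncated impulse response to randomly timed state queries.

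These results leave open how many state samples a good filter requires. The exponent of $N$ is not the obstacle. Least squares on a window of past inputs and outputs already has excess error of order $1/N$. But it needs at least one sample per regressor, so its cost is proportional to the memory of the system, which can be very long at a high sampling rate. Identifying a model instead brings in observability constants, which can be exponentially bad in the dimension (cf.\ \cite{hard}). Known methods for low-order identification do not close the gap. The multiscale Hankel method of Lee \cite{lee} needs white inputs and a response at every step, and is near-optimal without process noise. Cai et al.\ \cite{cai} and Sun et al.\ \cite{sun} use one response per experiment, but need inputs with a designed time-varying variance. The sample requirement in \cite{sun} is the product of the order and the number of inputs, up to logarithms, and the error bound grows polynomially with the memory. In filtering, the regressors include the outputs, so they are neither white nor free to design.

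This paper answers the question up to logarithmic factors. Its contributions are the following.
\begin{enumerate}
\item A multiscale data-driven Kalman filter (MDKF) is constructed in polynomial time. From $\widetilde O(d/\epsilon)$ state samples spaced one memory length apart, it attains an error covariance $P_e\preceq(1+\epsilon)P$, where $P$ is the optimal one (\textbf{Theorem \ref{thm:main}}). This is the sample size of a static regression in dimension $d$. No observability or controllability constant appears.
\item A matching lower bound is proved for every sampling schedule (\textbf{Theorem \ref{thm:lower}}). Together, the two bounds show that a single number $N_\tau$ determines the worst-case value of a schedule.
\item A structural property of Kalman filters is established: each direction of the state space overlaps with only polylogarithmically many frequency bands, in a mean-square sense (\textbf{Theorem \ref{thm:structure}}).
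\item The way the data are used is shown to matter (\textbf{Proposition \ref{prop:examples}}). Any method that uses only the segments \emph{following} the state samples, as in \cite{duan}, can need exponentially many data. If only one coordinate of the state is measured, order $d^2$ samples can be needed even for that coordinate.
\end{enumerate}

Section \ref{sec:problem} states the problem and Section \ref{sec:design} constructs the MDKF. Section \ref{sec:info} explains why few state samples are informative enough. Section \ref{sec:perf} gives the upper and lower bounds, Section \ref{sec:examples} gives examples, and Section \ref{sec:concl} concludes. All proofs not given in the text are in the Appendix.

\medskip\noindent\emph{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, $X^*$ is the conjugate transpose, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. All projectors are orthogonal. The matrix $\HT(X)$ is obtained from $X$ by setting to zero the singular values that do not exceed $\lambda$. The letter $c$ denotes a positive absolute constant that may change between occurrences. The notation $\widetilde O$ hides powers of the logarithm $\ell$ defined in \eqref{eq:param}.

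\section{Problem Formulation}\label{sec:problem}

\subsection{System Model}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k,\qquad k\in\mathbb Z,
\end{equation}
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The input is the sum of an excitation $\eta_k$ and the output of a causal, finite-dimensional, linear time-invariant controller driven by $y$. The controller may be zero. The sequences $\omega$, $\nu$ and $\eta$ are independent zero-mean Gaussian white noises with positive definite covariances $Q$, $R$ and $\Sigma_\eta$. All these matrices and the controller are unknown. Put
\[
q=m+p,\qquad d=n+q,\qquad z_k=[u_{k-1}^\top,\ y_k^\top]^\top\in\mathbb R^q .
\]

\begin{assumption}\label{as:stable}
The loop is internally stable and operates in steady state.
\end{assumption}

Then $(C,A)$ is detectable, and the steady-state Kalman filter, with gain $K$, is
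\begin{equation}\label{eq:kf}
\xK_k=F\xK_{k-1}+Dz_k,\qquad F=(I-KC)A,\qquad D=[(I-KC)B,\ K].
\end{equation}
We use the following standard facts \cite{am}. The matrix $F$ is Schur stable. The error $e_k=x_k-\xK_k\sim\cN(0,P)$ is independent of $z_k,z_{k-1},\dots$, and
\begin{equation}\label{eq:contract}
P=FPF^\top+(I-KC)Q(I-KC)^\top+KRK^\top\succeq FPF^\top .
\end{equation}

Let $\xi_k\sim\cN(0,I_d)$ be the normalized version of $(\omega_{k-1},\eta_{k-1},\nu_k)$. Write
\[
[x_k^\top,\ z_k^\top]^\top=\sum_{j\ge0}\Theta_j\xi_{k-j},\qquad \Theta(\zeta)=\sum_{j\ge0}\Theta_j\zeta^{-j}.
\]

\begin{assumption}\label{as:bounds}
Numbers $\tau\ge1$ and $\kappa\ge2$ are known such that $\|\Theta_j\|\le\kappa e^{-j/\tau}$ and $\|F^jD\|\le\kappa e^{-j/\tau}$ for all $j\ge0$, and $\Theta(\zeta)\Theta(\zeta)^*\succeq\kappa^{-1}I$ for $|\zeta|=1$.
\end{assumption}

\begin{remark}
Such numbers exist under Assumption \ref{as:stable} whenever the controller has no pole on the unit circle. The last inequality says that the noise can be recovered from $(x,z)$ with bounded gain. It is unrelated to observability, and $C=0$ is allowed. It implies $P\succeq\kappa^{-1}I$. We call $\tau$ the memory.
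\end{remark}

\subsection{Data Collection}

As in \cite{duan}, a single trajectory is recorded. The state is measured at deterministic instants $k_1<\dots<k_{N+1}$, and $z_k$ is known for $k_1<k\le k_{N+1}$. The spacings $L_i=k_{i+1}-k_i$ are arbitrary. Define the \emph{effective number of state samples}
\begin{equation}\label{eq:Neff}
N_\tau=\sum_{i=1}^N\min\{1,\ L_i/\tau\}.
\end{equation}

\noindent\textbf{Motivating Example}: In the stirred-tank reactor of \cite{duan}, temperatures are logged automatically, whereas each concentration value requires a chemical analysis. The model simulated there is open-loop unstable, so long records must be taken under feedback. Logging the temperatures ten times faster multiplies $\tau$ by about ten. This should not multiply the number of chemical analyses by ten.

\subsection{Problem Statement}

A learning algorithm maps the recorded data to a stable causal linear time-invariant filter with input $z$. Let $P_e$ be the error covariance of this filter on a new trajectory of the same loop. Then $P_e\succeq P$, and we measure the loss by
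\[
\gap=\|P^{-1/2}(P_e-P)P^{-1/2}\| .
\]
Thus $\gap\le\epsilon$ means that every linear function of the state is estimated with at most $1+\epsilon$ times the optimal mean-square error. It implies $\|P_e-P\|\le\epsilon\|P\|$.

\medskip\noindent\textbf{Problem:} For a given sampling schedule, find the smallest gap that can be guaranteed under Assumptions \ref{as:stable} and \ref{as:bounds}, and attain it in polynomial time.

\section{MDKF Design}\label{sec:design}

Fix $\delta\in(0,1)$ and set
\begin{equation}\label{eq:param}
\ell=\lceil\ln(\kappa\tau dN/\delta)\rceil,\qquad r=c_1\ell,\qquad H=\lceil r\tau\rceil,\qquad M=2^{\lceil\log_2(2H)\rceil},
\end{equation}
where $c_1$ is a large absolute integer. Let
\[
Z_k=[z_k^\top,\dots,z_{k-H+1}^\top]^\top,\qquad G=[D,\ FD,\ \dots,\ F^{H-1}D].
\]
Up to a very small error, $x_k=GZ_k+e_k$. This regression has $qH$ strongly correlated regressors, possibly far more than there are state samples. The design has three preparatory steps.

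\emph{Batches.} Let $t_0=k_1$, and let $t_i$ be the first state sampling instant with $t_i\ge t_{i-1}+3H$. This yields $t_1,\dots,t_{N'}$. From these instants form disjoint batches $\cB_0,\dots,\cB_r$ of size $N_0=\lfloor N'/(r+1)\rfloor$. Set
\[
\gamma=c_2\ell\sqrt{d/N_0},\qquad\lambda=52\gamma,
\]
where the absolute constant $c_2$ is chosen large after $c_1$.

\emph{Spectrum.} Let $\Omega=\{\zeta\in\mathbb C:\zeta^M=1\}$. Positive definite $q\times q$ matrices $\Phi(\zeta)$, $\zeta\in\Omega$, define an inner product on functions $\Omega\to\mathbb C^{1\times q}$:
\begin{equation}\label{eq:ip}
\langle f,g\rangle=\frac1M\sum_{\zeta\in\Omega}f(\zeta)\Phi(\zeta)g(\zeta)^* .
\end{equation}
Identify a row $g=[g_0,\dots,g_{H-1}]\in\mathbb C^{1\times qH}$ with the function $g(\zeta)=\sum_jg_j\zeta^{-j-1}$. Then $\langle g,g\rangle=g\tilde\Gamma g^*$, where $\tilde\Gamma$ has $(i,j)$ block $M^{-1}\sum_\zeta\zeta^{j-i}\Phi(\zeta)$. Compute
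\[
\hat\Gamma=\frac1{N_0H}\sum_{t\in\cB_0}\sum_{j=0}^{H-1}Z_{t-j}Z_{t-j}^\top,
\]
and let $\Phi$ be any solution of the semidefinite feasibility problem
\begin{equation}\label{eq:sdp}
\Phi(\bar\zeta)=\overline{\Phi(\zeta)},\qquad \frac{1}{4\kappa}I\preceq\Phi(\zeta)\preceq9\kappa^2\tau^2I,\qquad(1-2\gamma)\tilde\Gamma\preceq\hat\Gamma\preceq(1+2\gamma)\tilde\Gamma .
\end{equation}
The first condition makes $\tilde\Gamma$ real. This step uses no state values.

\emph{Basis.} Bisect $\Omega$ repeatedly, so that level $j$ consists of $2^j$ arcs of $M2^{-j}$ consecutive points. For an arc $J$, let $\cP_J$ consist of the functions that vanish outside $J$ and agree on $J$ with a polynomial in $\zeta$ of degree less than $r$. If $J$ has halves $J'$ and $J''$, let $\cW_J$ be the orthogonal complement of $\cP_J$ in $\cP_{J'}\oplus\cP_{J''}$ with respect to \eqref{eq:ip}. Add one more index $\circ$, with $\cW_\circ=\cP_\Omega$, and let $\cJ$ be the resulting set of $M$ indices.

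Disjoint arcs carry orthogonal spaces, and on a one-point arc every function is a polynomial. Hence the $\cW_J$, $J\in\cJ$, form an orthogonal decomposition of the whole function space. Each has dimension at most $qr$. Choose an orthonormal basis in each, and define $\cA_J$ so that $g\cA_J$ is the row of coefficients of $g$ in the basis of $\cW_J$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\cA=[\cA_J]_{J\in\cJ}\quad\text{satisfies}\quad\cA\cA^*=\tilde\Gamma .
\end{equation}
Matrices with $qM$ columns are partitioned in the same way as $\cA$.

\begin{algo}[MDKF]\label{alg}\leavevmode
\begin{enumerate}
\item Form the batches, solve \eqref{eq:sdp}, and compute $\cA$. Set $\hat G=0$. If \eqref{eq:sdp} is infeasible, skip Step 2.
\item For $i=1,\dots,r$, compute the residuals $\varrho_t=x_t-\hat GZ_t$, $t\in\cB_i$, and then
\begin{align*}
\hat W&=\frac1{N_0}\sum_{t\in\cB_i}\varrho_t\varrho_t^\top, &
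Y&=\Big(\hat G+\frac1{N_0}\sum_{t\in\cB_i}\varrho_tZ_t^\top\tilde\Gamma^{-1}\Big)\cA,\\
\hat S_J&=\hat W^{1/2}\,\HT(\hat W^{-1/2}Y_J)\quad(J\in\cJ), &
\hat G^+&=\operatorname{Re}(\hat S\cA^*)\,\tilde\Gamma^{-1}.
\end{align*}
Replace $\hat G$ by $\hat G^+$.
\item Return the filter $\hat x_k=\hat GZ_k$.
\end{enumerate}
\end{algo}

\begin{remark}
Several ingredients are borrowed. The basis is a matrix-weighted form of Alpert's multiwavelets \cite{alpert,rsw}. Wavelet-like preconditioners for correlated Gaussian regressors appear in \cite{kkmr}, and the sparsity of rational functions in multiscale expansions is classical \cite{peller}. Step 2 combines wavelet thresholding \cite{dj}, iterative singular value projection \cite{jmd}, and the use of a fresh batch in each round \cite{gross}. The main new ingredients are inequality \eqref{eq:spread} below and the proof that thresholding in the metric of $\hat W$ exploits it without knowing $P$.
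\end{remark}

\section{Data Informativity Analysis}\label{sec:info}

We first replace the record by independent segments. Let $\Theta^z_j$ be the last $q$ rows of $\Theta_j$. Put $z_k^\circ=\sum_{j<H}\Theta_j^z\xi_{k-j}$, define $Z^\circ_k$ accordingly, and let $\Gamma=\Cov(Z_k^\circ)$. Algorithm \ref{alg} reads only the segments $(x_{t_i},z_{t_i},\dots,z_{t_i-2H+2})$. In the \emph{ideal model}, $z$ is replaced by $z^\circ$, and $x_{t_i}$ is replaced by $GZ^\circ_{t_i}+e_i^\circ$, where the $e_i^\circ\sim\cN(0,P)$ are independent of each other and of $\xi$. The ideal segments are independent, since $t_i-t_{i-1}\ge3H$.

\begin{proposition}\label{prop:data}
Under Assumptions \ref{as:stable} and \ref{as:bounds}, the actual and ideal collections of segments are within total variation distance $\delta/4$. If $\gamma\le1/8$, then in the ideal model, with probability at least $1-\delta/4$, problem \eqref{eq:sdp} is feasible, can be solved in polynomial time, and every solution satisfies
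\begin{equation}\label{eq:gram}
\|\tilde\Gamma^{-1/2}\Gamma\tilde\Gamma^{-1/2}-I\|\le4\gamma .
\end{equation}
\end{proposition}

See Appendix \ref{app:data} for the proof. The input-output record thus removes the ill-conditioning of the regressors. The next theorem describes what remains to be learned from the states.

\begin{theorem}\label{thm:structure}
Let Assumptions \ref{as:stable} and \ref{as:bounds} hold, and let $\cA$ be built from any weight with $0\prec\Phi(\zeta)\preceq9\kappa^2\tau^2I$. There is a matrix $S=[S_J]_{J\in\cJ}$ with $\|P^{-1/2}(G\cA-S)\|\le1/N$ such that the projectors $\Pi_J$ onto the ranges of $P^{-1/2}S_J$ satisfy
\begin{equation}\label{eq:spread}
\sum_{J\in\cJ}\Pi_J\preceq\Lambda I_n,\qquad\Lambda=1+20r^2\log_2M\le c\,\ell^3 .
\end{equation}
\end{theorem}

Appendix \ref{app:structure} contains the proof. Taking traces in \eqref{eq:spread} gives $\sum_J\rank S_J\le n\Lambda$, so the complexity of the filter hardly depends on $H$. The matrix inequality says more. Each unit of rank carries about $q$ unknown coefficients, and a rank bound alone would allow the errors in all $nq$ of them to accumulate in one direction of the state space. Inequality \eqref{eq:spread} excludes this. It holds because, by \eqref{eq:contract}, $F$ is a contraction in the metric in which the gap is measured. No normality of $F$ or separation of its eigenvalues is needed.

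\section{MDKF Performance Evaluation}\label{sec:perf}

To use \eqref{eq:spread}, we need the error of singular value thresholding in one prescribed direction. The following deterministic bound is of leave-one-out type, as in \cite{afwz}.

\begin{lemma}\label{lem:svt}
Let $Y=S+E+\Xi$ be complex matrices with $\|E\|+\|\Xi\|\le\lambda/4$, and let $v$ be a unit vector. Let $\Pi$ project onto the range of $S$. Let $\Pi'$ project onto the span of the leading $\rank S$ right singular vectors of $Y'=Y-vv^*\Xi$. Then
\[
\|v^*(\HT(Y)-S)\|\le2\big(\lambda\|\Pi v\|+\|v^*E\|+\|v^*\Xi\Pi'\|\big).
\]
\end{lemma}

Define $\varepsilon(\hat G)=\|P^{-1/2}(G-\hat G)\Gamma^{1/2}\|^2$. Each round of the algorithm contracts this error down to a statistical floor.

\begin{proposition}\label{prop:round}
Let Assumptions \ref{as:stable} and \ref{as:bounds} hold and let $\gamma\le1/8$. In the ideal model, condition on the batches preceding a given round, and suppose that $\Phi$ satisfies \eqref{eq:sdp} and \eqref{eq:gram}. With probability at least $1-\delta/(2r)$,
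\[
\varepsilon(\hat G^+)\le\alpha\big(1+\varepsilon(\hat G)\big),\qquad\alpha=524^2\Lambda\gamma^2 .
\]
\end{proposition}

These statements are proved in Appendices \ref{app:svt} and \ref{app:round}. They lead to the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. If Assumptions \ref{as:stable} and \ref{as:bounds} hold and $N_\tau\ge c_0d\ell^7$, then with probability at least $1-\delta$, Algorithm \ref{alg} runs in time polynomial in $d,\tau,N,\ell$ and returns a filter with
\[
P\preceq P_e\preceq\Big(1+\frac{c_0\,d\,\ell^7}{N_\tau}\Big)P .
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. Time is counted in arithmetic operations, with matrix factorizations treated as polynomial-time primitives. The online input need not be generated in the same way as the recorded one.

\begin{corollary}
Suppose that the filter is run in another loop around the same plant that satisfies Assumption \ref{as:stable}. If the spectral density of $z$ there is at most $\mu$ times the one during data collection, then the bound on the gap in Theorem \ref{thm:main} is multiplied by at most $\mu$.
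\end{corollary}

Indeed, \eqref{eq:kf} and $P$ do not depend on the controller, and $P_e-P=\Cov(\xK_k-\hat x_k)$ is linear and monotone in the spectral density of $z$.

\begin{remark}
Suppose that the state samples carry independent $\cN(0,P_0)$ errors, with unknown $P_0\preceq\mu_0P$. In Appendix \ref{app:round}, this adds $P_0$ to $W$ and replaces $1+\varepsilon(\hat G)$ by $1+\mu_0+\varepsilon(\hat G)$. The same algorithm therefore satisfies Theorem \ref{thm:main} with the bound on the gap multiplied by $1+\mu_0$.
\end{remark}

No algorithm does substantially better, whatever the schedule.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0$ and $c$ with the following property. Fix $d\ge4$, $\tau\ge1$, a sampling schedule and a learning algorithm. Then some system with $n+m+p\le d$ satisfies Assumptions \ref{as:stable} and \ref{as:bounds} with $(\tau,\kappa_0)$ and has
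\[
\gap\ge c\min\{1,\ d/(N_\tau+1)\}
\]
with probability at least $2/7$. This holds even if the algorithm knows $Q$, $R$ and the entire input-output trajectory.
\end{theorem}

This is shown in Appendix \ref{app:lower}. Combining the two theorems with $\delta=1/4$ solves the problem of Section \ref{sec:problem} up to logarithmic factors.

\begin{corollary}
Let $d\ge4$, $\kappa\ge\kappa_0$ and $N_\tau\ge c_0d\ell^7$. Over the systems of total dimension at most $d$ that satisfy Assumptions \ref{as:stable} and \ref{as:bounds}, the smallest gap that can be guaranteed with probability $3/4$ lies between $c\,d/N_\tau$ and $c_0\ell^7d/N_\tau$.
\end{corollary}

Over a record of $T$ steps, every schedule with spacings at most $\tau$ has $N_\tau=T/\tau$. In the minimax sense, measuring the state at every step therefore improves on measuring it once per memory length by at most a polylogarithmic factor.

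\section{Examples}\label{sec:examples}

Two chains of delays show which features of the data are essential. Both are run in open loop with $Q$, $R$ and $\Sigma_\eta$ equal to identity matrices. The first is modeled on the weakly coupled chains of \cite{hard}.

\begin{proposition}\label{prop:examples}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] There are two observable systems with $m=p=1$, $\tau=2$ and $\kappa\le c$ with the following property. Suppose that $L_i\ge L+n$ for all $i$ and $NL\le4^n/64$. Any algorithm that sees only the forward segments
\[
(x_{k_i};\ u_{k_i},\dots,u_{k_i+L-1};\ y_{k_i},\dots,y_{k_i+L}),\qquad i=1,\dots,N,
\]
has $\gap\ge1$ with probability at least $3/8$ on one of the two systems.
\item[(b)] Let $p=1$, $\tau=n$ and $L_i\ge n$ for all $i$. For any algorithm, some system with $\kappa\le cn^2m$ has $\gap\ge m\ln(1+n/2)/(256(N+1))$ with probability at least $2/7$.
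\item[(c)] In the setting of (b), suppose that only the last coordinate of the state is measured. Then the bound becomes $nm/(128(N+1))$, and it applies to the relative excess error of that coordinate.
\end{enumerate}
\end{proposition}

The calculations are in Appendix \ref{app:examples}. The forward segments in (a) are the data used in \cite{duan}. On the same systems, the MDKF needs only $\widetilde O(n)$ samples, because it reads the inputs and outputs that precede each state sample. Part (b) shows that the logarithms in Theorem \ref{thm:main} cannot all be removed. Part (c) shows that linear sample complexity relies on measuring the whole state: the other coordinates reduce the cost of learning the last one from $nm$ to $\widetilde O(n+m)$ samples.

\section{Conclusion}\label{sec:concl}

Up to logarithmic factors, $d/\epsilon$ effective state samples are necessary and sufficient to learn a Kalman filter to relative accuracy $\epsilon$ in every direction, and a polynomial-time algorithm attains this. The constants and the power of the logarithm have not been optimized, and the algorithm has not been tested numerically. The analysis uses Gaussian noise, and the learned filter is a finite impulse response of length $\widetilde O(\tau)$. Whether a recursion of order $n$ with the same guarantee can be computed efficiently is left open.

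\appendix
\section{Appendix}

Call a quantity \emph{negligible} if it is at most $(re^\ell)^{O(1)}e^{-r/2}$, with an absolute exponent that does not depend on $c_1$. Multiplication by a fixed polynomial in $\kappa,\tau,d,N,1/\delta,H,M$ preserves this property. We choose $c_1$ so large that each negligible quantity below is at most $e^{-3\ell}$.

We use three standard Gaussian estimates \cite{versh}.
\begin{itemize}
\item[(G1)] A $b$-Lipschitz function $f$ of a standard Gaussian vector exceeds $(\mathbb Ef^2)^{1/2}+bs$ with probability at most $e^{-s^2/2}$.
\item[(G2)] A standard Gaussian $n_1\times n_2$ matrix has norm above $\sqrt{n_1}+\sqrt{n_2}+s$ with probability at most $e^{-s^2/2}$.
\item[(G3)] If $\gamma\le1$ and $\gamma^2N_0/n$ exceeds an absolute constant, the sample covariance of $N_0$ independent $\cN(0,I_n)$ vectors is within $\gamma$ of $I_n$ with probability at least $1-2e^{-c\gamma^2N_0}$.
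\end{itemize}

\subsection{Proof of Proposition \ref{prop:data}}\label{app:data}

By Assumption \ref{as:bounds}, $z_k-z_k^\circ$ and $\xK_k-GZ_k^\circ$ have negligible root mean squares. Also $x_k=\xK_k+e_k$, with $e_k$ independent of $z_k,z_{k-1},\dots$. Hence the covariance of one actual segment differs negligibly from that of an ideal one. At lag $s$, the covariance of $(x,z)$ has norm at most $2\kappa^2\tau e^{-s/\tau}$, so covariances between different actual segments are negligible too.

Let $\Sigma_0$ and $\Sigma_1$ be the covariances of the actual and ideal collections. Assumption \ref{as:bounds} gives $\Sigma_0\succeq\kappa^{-1}I$. Thus $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$ has negligible Frobenius norm. If its eigenvalues are $s_i$, the Kullback--Leibler (KL) divergence of the ideal law from the actual one is $\frac12\sum_i(s_i-\ln(1+s_i))\le\frac12\sum_is_i^2$. Pinsker's inequality gives the first claim.

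In the ideal model, $Z_k^\circ=\mathcal M\bar\xi_k$ for a fixed matrix $\mathcal M$, where $\bar\xi_k$ stacks $\xi_k,\dots,\xi_{k-2H+2}$. With $X_t=[\bar\xi_{t-H+1},\dots,\bar\xi_t]$,
\[
\Gamma=\mathcal M\mathcal M^\top,\qquad\hat\Gamma=\mathcal M\Big(\frac1{N_0}\sum_{t\in\cB_0}\frac{X_tX_t^\top}H\Big)\mathcal M^\top .
\]
The summands are independent with mean $I$. The matrix $X_t$ is a submatrix of the block circulant generated by $\xi_t,\dots,\xi_{t-3H+1}$. Therefore
\[
\|X_t\|\le\max_{\zeta^{3H}=1}\Big\|\sum_{j<3H}\xi_{t-j}\zeta^j\Big\| .
\]
By (G1), $\|X_t\|^2/H\le b:=3(\sqrt d+\sqrt{2r})^2$ except with probability $3He^{-r}$. Replace a summand by zero when its norm exceeds $b$. This changes the sum with negligible probability, and by the Cauchy--Schwarz inequality it changes the mean negligibly.

The matrix Chernoff inequality \cite[Theorem 1.1]{tropp}, for independent positive semidefinite matrices of order at most $2dH$ and norm at most $b$, now shows that the truncated average is within $\gamma$ of $I$ except with probability $4dH\exp(-c\gamma^2N_0/b)$. Since $\gamma^2N_0=c_2^2d\ell^2$ and $b\le cd\ell$, a large $c_2$ gives
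\begin{equation}\label{eq:hatgamma}
(1-\gamma)\Gamma\preceq\hat\Gamma\preceq(1+\gamma)\Gamma
\end{equation}
with probability at least $1-\delta/4$.

The spectral density $\Phi^\circ$ of $z^\circ$ satisfies $(2\kappa)^{-1}I\preceq\Phi^\circ\preceq4\kappa^2\tau^2I$. It is a trigonometric polynomial of degree less than $H$, and $M\ge2H$. Hence $\Phi=\Phi^\circ$ gives $\tilde\Gamma=\Gamma$ exactly. On \eqref{eq:hatgamma}, this choice satisfies every inequality in \eqref{eq:sdp} with margin at least $\gamma/(2\kappa)$. The feasible set is bounded by its second constraint, and the logarithms of this bound and of the inverse margin are $O(\ell)$. So the ellipsoid method finds a solution in polynomial time. Finally, every solution satisfies
\[
\frac{1-2\gamma}{1+\gamma}\tilde\Gamma\preceq\Gamma\preceq\frac{1+2\gamma}{1-\gamma}\tilde\Gamma,
\]
which implies \eqref{eq:gram}. \qed

\subsection{Proof of Theorem \ref{thm:structure}}\label{app:structure}

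Put $\bar F=P^{-1/2}FP^{1/2}$, $\bar D=P^{-1/2}D$, $\bar G=P^{-1/2}G$ and $\cR(\zeta)=(\zeta I-\bar F)^{-1}$. By \eqref{eq:contract}, $\|\bar F\|\le1$. For $|\zeta|=1$, Assumption \ref{as:bounds} gives
\begin{equation}\label{eq:tail}
\|\cR(\zeta)\bar D\|\le2\kappa^{3/2}\tau,\qquad\|\bar G(\zeta)-\cR(\zeta)\bar D\|\le2\kappa^{3/2}\tau e^{-r}.
\end{equation}
Take $S_\circ=G\cA_\circ$, which contributes at most $I$ to \eqref{eq:spread}. For an arc $J$ at level $j$, let $\zeta_J$ be its midpoint on the unit circle, so that $|\zeta-\zeta_J|\le\pi2^{-j}$ on $J$. Define
\[
\rho=1+2\pi2^{-j},\quad w=\rho\zeta_J,\quad U=(\zeta_JI-\bar F)\cR(w),\quad T_J=I-U=(w-\zeta_J)\cR(w).
\]
Then $\|\cR(w)\|\le1/(\rho-1)$. Moreover $\|U\|\le1$, because for every vector $x$,
\[
\|(wI-\bar F)x\|^2-\|(\zeta_JI-\bar F)x\|^2=(\rho^2-1)\|x\|^2-2(\rho-1)\operatorname{Re}(\bar\zeta_Jx^*\bar Fx)\ge0 .
\]

\emph{Step 1: $U^r$ almost annihilates the block $X=\bar G\cA_J$.} Factoring a difference of $r$-th powers gives
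\[
U^r\cR(\zeta)=\cR(w)^r\sum_{i=0}^{r-1}(\zeta_J-\zeta)^i(\zeta_JI-\bar F)^{r-1-i}+(\zeta_J-\zeta)^r\cR(w)^r\cR(\zeta).
\]
The first term is a polynomial in $\zeta$ of degree less than $r$. On $J$ we have $\|(\zeta_J-\zeta)\cR(w)\|\le1/2$. By \eqref{eq:tail}, $U^r\bar G(\zeta)$ is therefore within $2\kappa^{3/2}\tau(2^{-r}+e^{-r})$ of such a polynomial on $J$. The space $\cW_J$ is supported on $J$ and orthogonal to $\cP_J$. Bessel's inequality, applied to $a^*U^r\bar G$ for each unit vector $a$, yields
\[
\|U^rX\|\le\vartheta:=6\kappa^{5/2}\tau^2(2^{-r}+e^{-r}).
\]
The number $\vartheta$ is negligible.

\emph{Step 2: construction of $S_J$.} Let $X_1$ be the part of the singular value decomposition of $X$ with singular values above $2\vartheta$. Define $S_J$ by
\[
P^{-1/2}S_J=(I-U^r)X_1 .
\]
Since $X_1$ equals $X$ times a projector, $\|U^rX_1\|\le\vartheta$, and so $\|X-P^{-1/2}S_J\|\le3\vartheta$. Over all blocks this gives $\|P^{-1/2}(G\cA-S)\|\le3\vartheta\sqrt M\le1/N$.

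Every $x$ in the range of $X_1$ equals $Xb$ with $\|b\|\le\|x\|/(2\vartheta)$. Hence $\|U^rx\|\le\|x\|/2$. Every $x'$ in the range of $\Pi_J$ therefore has the form
\[
x'=(I-U^r)x=T_J\sum_{i<r}U^ix\qquad\text{with }\|x\|\le2\|x'\| .
\]
It follows that $|a^*x'|\le2r\|T_J^*a\|\,\|x'\|$ for all $a$. Equivalently,
\begin{equation}\label{eq:PiT}
\Pi_J\preceq4r^2\,T_JT_J^* .
\end{equation}

\emph{Step 3: summation over one level.} The operator Poisson kernel satisfies
\[
w\cR(w)+\bar w\cR(w)^*-I=\cR(w)(\rho^2I-\bar F\bar F^*)\cR(w)^*\succeq(\rho^2-1)\cR(w)\cR(w)^* .
\]
The $2^j$ points $w$ at level $j$ are equally spaced on the circle of radius $\rho$. When $w\cR(w)=\sum_{i\ge0}(\bar F/w)^i$ is summed over them, only the powers divisible by $2^j$ remain. As $\rho^{2^j}\ge1+2\pi$,
\[
\Big\|\sum_ww\cR(w)\Big\|\le\frac{2^j}{1-\rho^{-2^j}}\le2^j\Big(1+\frac1{2\pi}\Big).
\]
Consequently,
\[
\sum_{J\text{ at level }j}T_JT_J^*\preceq\frac{\rho-1}{\rho+1}\,2^j\Big(1+\frac1\pi\Big)I\preceq(\pi+1)I\preceq5I .
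\]
Combining this with \eqref{eq:PiT} and summing over the $\log_2M$ levels proves \eqref{eq:spread}. \qed

\subsection{Proof of Lemma \ref{lem:svt}}\label{app:svt}

Write $\HT(Y)=U\Sigma V^*$, where $U$ and $V$ have orthonormal columns and the diagonal matrix $\Sigma$ has entries above $\lambda$. These factors may be empty. Put
\[
h=v^*\Xi,\qquad s=\|hV\|,\qquad b=\tfrac54\lambda\|\Pi v\|+\|v^*E\| .
\]
We have $\HT(Y)-S=-S(I-VV^*)+(E+\Xi)VV^*$ and $\|S(I-VV^*)\|\le5\lambda/4$. Since $S=\Pi S$,
\begin{equation}\label{eq:svt1}
\|v^*(\HT(Y)-S)\|\le b+s .
\end{equation}
Likewise, $U=SV\Sigma^{-1}+(E+\Xi)V\Sigma^{-1}$ shows that $\|SV\Sigma^{-1}\|\le5/4$, and then that
\begin{equation}\label{eq:svt2}
\lambda\|v^*U\|\le b+s .
\end{equation}

Since $\|Y'-S\|\le\lambda/4$, Weyl's inequality gives $\|Y'(I-\Pi')\|\le\lambda/4$. From $Y=Y'+vh$,
\[
V\Sigma^2=Y^*YV=Y'^*Y'V+Y'^*v\,hV+h^*v^*U\Sigma .
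\]
Multiply by $I-\Pi'$ on the left and by $\Sigma^{-2}$ on the right. The projector $\Pi'$ commutes with $Y'^*Y'$, and $\|h\|\le\lambda/4$. So $X=(I-\Pi')V$ satisfies
\[
\|X\|\le\frac{\|X\|}{16}+\frac s{4\lambda}+\frac{\|v^*U\|}4 .
\]
With \eqref{eq:svt2}, this gives $\lambda\|X\|\le\frac4{15}(2s+b)$. Hence
\[
s\le\|h\Pi'\|+\frac\lambda4\|X\|\le\|h\Pi'\|+\frac{2s+b}{15},
\]
that is, $s\le(15\|h\Pi'\|+b)/13$. Substitution in \eqref{eq:svt1} proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop:round}}\label{app:round}

We drop the superscript $\circ$. Put $\Delta=G-\hat G$ and $\mu=2(1+\varepsilon(\hat G))$, and take $S$ from Theorem \ref{thm:structure}. By \eqref{eq:gram}, $\tilde\Gamma/2\preceq\Gamma\preceq2\tilde\Gamma$. By \eqref{eq:parseval}, $\tilde\Gamma^{-1/2}\cA$ has orthonormal rows. We exclude three events, each of probability at most $\delta/(6r)$ when $c_2$ is large.

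\emph{Step 1: signal, bias and noise.} The residuals are independent $\cN(0,W)$ vectors, where $W=P+\Delta\Gamma\Delta^\top$. By (G3), outside the first event,
\begin{equation}\label{eq:W}
\|W^{-1/2}\hat WW^{-1/2}-I\|\le\gamma,\qquad\text{and hence}\qquad P/2\preceq W/2\preceq\hat W\preceq\mu P .
\end{equation}
Gaussian regression gives $Z_t=\Gamma\Delta^\top W^{-1}\varrho_t+Z_t'$. Here the $Z_t'\sim\cN(0,\Gamma')$ are independent of each other and of the residuals, and $\Gamma'\preceq\Gamma$. Condition on residuals satisfying \eqref{eq:W}. Then $\hat W^{-1/2}Y=\bar S+E+\Xi$, where $\bar S=\hat W^{-1/2}S$ and
\begin{align*}
E&=\hat W^{-1/2}(G\cA-S)+\hat W^{-1/2}\big(\hat WW^{-1}\Delta\Gamma\tilde\Gamma^{-1}-\Delta\big)\cA,\\
\Xi&=\frac1{N_0}\hat W^{-1/2}\sum_t\varrho_tZ_t'^\top\tilde\Gamma^{-1}\cA .
\end{align*}
Both $\bar S$ and $E$ are now deterministic.

The first term of $E$ has norm at most $\sqrt2/N\le\gamma$. The matrix $\bar\Delta=W^{-1/2}\Delta\tilde\Gamma^{1/2}$ has norm at most $\sqrt2$, and the second term of $E$ equals
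\[
\hat W^{-1/2}W^{1/2}\Big[(W^{-1/2}\hat WW^{-1/2})\,\bar\Delta\,(\tilde\Gamma^{-1/2}\Gamma\tilde\Gamma^{-1/2})-\bar\Delta\Big]\tilde\Gamma^{-1/2}\cA .
\]
Its norm is at most $2((1+\gamma)(1+4\gamma)-1)\le11\gamma$. Thus $\|E\|\le12\gamma$.

The matrix with columns $N_0^{-1/2}\hat W^{-1/2}\varrho_t$ has orthonormal rows. Therefore
\[
\Xi=N_0^{-1/2}\mathcal G\,\mathcal C,\qquad\mathcal C=(\Gamma')^{1/2}\tilde\Gamma^{-1}\cA,\qquad\|\mathcal C\|^2\le2,
\]
where $\mathcal G$ is a real standard Gaussian $n\times qH$ matrix. The real and imaginary parts of the columns of $\mathcal C_J$ span a space of dimension at most $2qr$. By (G2) and a union bound, outside the second event,
\[
\max_J\|\Xi_J\|\le\sqrt{2/N_0}\,\Big(\sqrt n+\sqrt{2qr}+\sqrt{2\ln(6Mr/\delta)}\Big)\le\gamma .
\]
Then $\|E_J\|+\|\Xi_J\|\le13\gamma=\lambda/4$, so Lemma \ref{lem:svt} applies to every block.

\emph{Step 2: one direction.} Fix $a\in\mathbb R^n$ with $a^\top Pa=1$. Put $b=\hat W^{1/2}a$ and $v=b/\|b\|$, and note that $\|b\|^2\le\mu$. Let $\bar\Pi_J$ project onto the range of $\bar S_J$. With suprema over the nonzero $x$ in the range of $S_J$, \eqref{eq:W} gives
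\[
\|\bar\Pi_Jb\|=\sup_x\frac{|a^\top x|}{\|\hat W^{-1/2}x\|}\le\sqrt\mu\,\sup_x\frac{|a^\top x|}{\|P^{-1/2}x\|}=\sqrt\mu\,\|\Pi_JP^{1/2}a\| .
\]
Theorem \ref{thm:structure} therefore implies
\begin{equation}\label{eq:dir1}
\sum_J\|\bar\Pi_Jb\|^2\le\mu\Lambda .
\end{equation}

Let $\Pi_J'$ be the projector of Lemma \ref{lem:svt} for block $J$ and direction $v$, with ties broken by a fixed rule. Let $\Pi'$ be the block diagonal matrix with these blocks. Its rank is $\sum_J\rank S_J\le n\Lambda$. It is a function of $(I-vv^\top)\mathcal G$, so it is independent of $v^\top\mathcal G$. Here we condition only on the residuals, not on the second event. Apply (G1), conditionally on $\Pi'$, to $\|v^\top\mathcal G\mathcal C\Pi'\|$. Except with probability $5^{-n}\delta/(6r)$,
\begin{equation}\label{eq:dir2}
\sum_J\|v^\top\Xi_J\Pi_J'\|^2\le\frac2{N_0}\Big(\sqrt{n\Lambda}+\sqrt{2\ln(5^n\cdot6r/\delta)}\Big)^2\le\Lambda\gamma^2 .
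\end{equation}
Multiply the bounds of Lemma \ref{lem:svt} by $\|b\|$ and take the Euclidean norm over $J$. By \eqref{eq:dir1} and \eqref{eq:dir2},
\[
\|a^\top(\hat S-S)\|\le2\big(\lambda\sqrt{\mu\Lambda}+12\gamma\sqrt\mu+\gamma\sqrt{\mu\Lambda}\big)\le130\gamma\sqrt{\mu\Lambda}.
\]
By \eqref{eq:parseval}, $(\hat G^+-G)\tilde\Gamma^{1/2}=\operatorname{Re}[(\hat S-G\cA)\cA^*\tilde\Gamma^{-1/2}]$. As $\|a^\top(S-G\cA)\|\le\gamma$, we obtain
\[
\|a^\top(\hat G^+-G)\tilde\Gamma^{1/2}\|\le131\gamma\sqrt{\mu\Lambda}.
\]

\emph{Step 3: all directions.} Let $P^{1/2}a$ range over a $1/2$-net of the unit sphere with at most $5^n$ points. The third event is that \eqref{eq:dir2} fails at one of them. Outside the three events,
\[
\|P^{-1/2}(\hat G^+-G)\tilde\Gamma^{1/2}\|\le262\gamma\sqrt{\mu\Lambda}.
\]
Squaring and using $\Gamma\preceq2\tilde\Gamma$ proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

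Between $t_{i-1}$ and $t_i$, the spacings other than the last sum to less than $3H$. The spacings after $t_{N'}$ also sum to less than $3H$. Hence
\[
N_\tau\le(N'+1)(3H/\tau+1)\le(N'+1)(3r+4).
\]
For large $c_0$, it follows that $N_0\ge cN_\tau/\ell^2$, that $\gamma\le1/8$, and that
\[
1/N\le\alpha\le\frac{c_0d\ell^7}{13N_\tau}\le\frac1{13}.
\]

Apply Proposition \ref{prop:data} once and Proposition \ref{prop:round} in each of the $r$ rounds. The initial error is $\varepsilon(0)\le16\kappa^5\tau^4$, so $2^{-r}\varepsilon(0)$ is negligible. In the ideal model, with probability at least $1-3\delta/4$, the algorithm runs in polynomial time and its output satisfies
\[
\varepsilon(\hat G)\le2\alpha+2^{-r}\varepsilon(0)\le3\alpha .
\]
This event is determined by the segments. By Proposition \ref{prop:data}, it has probability at least $1-\delta$ for the actual data.

On a new trajectory, $e_k$ is independent of $z_k,z_{k-1},\dots$. With $\Delta=G-\hat G$, this gives
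\[
P_e-P=\Cov(\xK_k-\hat GZ_k)\preceq2\Cov(\xK_k-GZ_k)+2\Delta\Cov(Z_k)\Delta^\top .
\]
The first term is negligible, hence at most $\alpha P$. The matrix $\Cov(Z_k)$ differs negligibly from $\Gamma\succeq(2\kappa)^{-1}I$, so it is at most $2\Gamma$. The second term is thus at most $12\alpha P$, and $\gap\le13\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the following form of Assouad's argument \cite{tsyb}.

\begin{lemma}\label{lem:assouad}
Consider systems indexed by sign vectors $\sigma$, in all of which $z$ is standard white noise. Suppose that one coordinate of $\xK_k$ equals $\sum_j\sigma_js_j\phi_j$, where the $s_j>0$ are fixed and the $\phi_j$ are fixed orthonormal linear functionals of $z_k,z_{k-1},\dots$. Suppose that changing one sign changes the law of the data by at most $1/8$ in KL divergence. Then, for any algorithm and some $\sigma$, the excess mean-square error in that coordinate is at least $\frac18\sum_js_j^2$ with probability at least $2/7$.
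\end{lemma}

\begin{proof}
Let $\hat\sigma_j$ be the sign of the coefficient of $\phi_j$ in the learned estimate. By Bessel's inequality, the excess error is at least $\sum_js_j^2\mathbf 1\{\hat\sigma_j\ne\sigma_j\}$. Write this sum as $X\sum_js_j^2$, with $X\in[0,1]$. By Pinsker's inequality, neighboring laws are within total variation distance $1/4$. For uniform $\sigma$, each sign is therefore wrong with probability at least $3/8$. Thus $\mathbb EX\ge3/8$, which forces $\mathbb P(X\ge1/8)\ge2/7$.
\end{proof}

Take $m=\lfloor(d-2)/2\rfloor\ge d/5$, $n=m+1$, $p=1$, $C=0$, no controller, and identity noise covariances. Put $\varphi=e^{-2/\tau}$ and $\beta=1-\varphi^2$. Split the state as $(x',x'')\in\mathbb R^m\times\mathbb R$, and let
\[
x'_{k+1}=\varphi x'_k+u_k+\omega'_k,\qquad x''_{k+1}=\varphi x''_k+\beta s\,\sigma^\top x'_k+\omega''_k,
\]
where $\sigma\in\{\pm1\}^m$ and $s^2=\min\{1/m,\ 1/(256(N_\tau+1))\}$. Here $F=A$ and $D=[B,\ 0]$. Moreover,
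\[
\|A^j\|\le\varphi^j+j\beta\varphi^{j-1}\le12e^{-j/\tau}.
\]
The relation $\omega_k=x_{k+1}-Ax_k-Bu_k$ bounds $\|\Theta(\zeta)^{-1}\|$ by an absolute constant. So both assumptions hold with an absolute $\kappa_0$.

The squared $H_2$ norm of $\beta(\zeta-\varphi)^{-2}$ is $(1+\varphi^2)/\beta$. The Kalman estimate of $x''$ thus has the form required in Lemma \ref{lem:assouad}, with $s_j^2=s^2(1+\varphi^2)/\beta$. Its error variance is $(1+ms^2(1+\varphi^2))/\beta\le3/\beta$.

To bound the divergence, reveal the entire sequences $x'$, $u$ and $y$, whose law does not depend on $\sigma$. Given them, the samples of $x''$ form a Gaussian Markov chain. A transition over $g$ steps has variance $(1-\varphi^{2g})/\beta$. Changing $\sigma_j$ shifts its mean by $\pm2s\beta\sum_{i<g}\varphi^i(x'_{k-1-i})_j$, where $k$ is the arrival time. Each coordinate of $x'$ has variance $2/\beta$, so this shift has second moment at most
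\[
4s^2\beta^2\Big(\frac{1-\varphi^g}{1-\varphi}\Big)^2\frac2\beta\le\frac{32s^2(1-\varphi^g)^2}\beta .
\]
The transition therefore contributes at most $16s^2(1-\varphi^g)\le32s^2\min\{1,g/\tau\}$ to the divergence. The first sample corresponds to $g=\infty$. By the chain rule, the total is at most $32s^2(N_\tau+1)\le1/8$. Lemma \ref{lem:assouad} now gives $\gap\ge ms^2/24$ with probability at least $2/7$, as required. \qed

\subsection{Proof of Proposition \ref{prop:examples}}\label{app:examples}

Let $\mathsf S$ be the $n\times n$ matrix with ones on the first subdiagonal and zeros elsewhere.

(a) Take $A=\mathsf S/2$, $B=\pm[1,0,\dots,0]^\top$ and $C=[0,\dots,0,1]$. The Riccati recursion preserves diagonal matrices. So $I-KC$ is diagonal with entries in $[0,1]$, and $\|F\|\le1/2$. Both assumptions hold with $\tau=2$ and an absolute $\kappa$.

The forward segments are independent because $A^n=0$. In each one, the initial state, inputs and process noise have the same joint law under both signs. Given these, at most $L$ outputs depend on the sign. Each has unit variance, and its mean changes by $2^{2-n}$ times an input. The total divergence is thus at most $8NL4^{-n}\le1/8$. Any guess of the sign is wrong with probability at least $3/8$ on one of the systems.

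The first coordinate of $\xK_k$ is $\pm u_{k-1}$, with error variance $1$. The input $u_{k-1}$ is independent of all other entries of $z_k,z_{k-1},\dots$. A filter whose coefficient on $u_{k-1}$ in this coordinate does not have the correct sign therefore has $\gap\ge1$.

(b) Take $A=\mathsf S$ and $C=0$, and let the $j$-th row $b_j^\top$ of $B$ have entries $\pm s_j$. The $l$-th coordinate of the state is
\[
(x_k)_l=\sum_{j\le l}\big(b_j^\top u_{k-1-l+j}+(\omega_{k-1-l+j})_j\big).
\]
Given the inputs, all coordinates of all state samples are independent, and $P=\operatorname{diag}(1,\dots,n)$. The last coordinate of $\xK_k$ has the form required in Lemma \ref{lem:assouad}, with each nonzero $s_j$ repeated $m$ times. Changing one sign in row $j$ gives divergence $2(N+1)s_j^2\sum_{l\ge j}1/l$. This is at most $1/8$ if
\[
s_j^2=\frac n{32(N+1)(n-j+1)}\ \text{ for }j>n/2,\qquad s_j=0\ \text{ otherwise.}
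\]
The lemma gives $\gap\ge\frac m{8n}\sum_js_j^2$, which is at least the stated bound. Since $\|B\|^2\le n^2m$ and $A^n=0$, Assumption \ref{as:bounds} holds with $\tau=n$ and $\kappa\le cn^2m$.

(c) If only the last coordinate is measured, the divergence is $2(N+1)s_j^2/n$. Take $s_j^2=n/(16(N+1))$ for every $j$, and apply Lemma \ref{lem:assouad} in the same way. \qed

\begin{thebibliography}{99}\small
\bibitem{kalman} R. E. Kalman, ``A new approach to linear filtering and prediction problems,'' \emph{J. Basic Eng.}, vol. 82, 1960.
\bibitem{am} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{tmp} A. Tsiamis, N. Matni, and G. J. Pappas, ``Sample complexity of Kalman filtering for unknown systems,'' in \emph{Learning for Dynamics and Control}, 2020.
\bibitem{tp} A. Tsiamis and G. J. Pappas, ``Online learning of the Kalman filter with logarithmic regret,'' arXiv:2002.05141.
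\bibitem{sattar} Y. Sattar, S. Choi, L. Maynard-Zhang, Y. Jedra, M. Fazel, and S. Dean, ``Two-layer linear auto-regressive models estimate latent states,'' arXiv:2606.12691.
\bibitem{revach} G. Revach, N. Shlezinger, X. Ni, A. L. Escoriza, R. J. G. van Sloun, and Y. C. Eldar, ``KalmanNet: Neural network aided Kalman filtering for partially known dynamics,'' \emph{IEEE Trans. Signal Process.}, vol. 70, 2022.
\bibitem{zhb} X. Zhang, B. Hu, and T. Ba\c{s}ar, ``Learning the Kalman filter with fine-grained sample complexity,'' arXiv:2301.12624.
\bibitem{duan} P. Duan, T. Liu, Y. Xing, and K. H. Johansson, ``Robust data-driven Kalman filtering for unknown linear systems using maximum likelihood optimization,'' arXiv:2311.18096.
\bibitem{ye} L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, ``Online learning of Kalman filtering: From output to state estimation,'' arXiv:2603.27159.
\bibitem{hard} A. Tsiamis and G. J. Pappas, ``Linear systems can be hard to learn,'' in \emph{IEEE Conf. Decision and Control}, 2021.
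\bibitem{lee} H. Lee, ``Improved rates for prediction and identification of partially observed linear dynamical systems,'' arXiv:2011.10006.
\bibitem{cai} J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, ``Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 41, 2016.
\bibitem{sun} Y. Sun, S. Oymak, and M. Fazel, ``System identification via nuclear norm regularization,'' arXiv:2203.16673.
\bibitem{alpert} B. K. Alpert, ``A class of bases in $L^2$ for the sparse representation of integral operators,'' \emph{SIAM J. Math. Anal.}, vol. 24, 1993.
\bibitem{rsw} R. Rahm, E. T. Sawyer, and B. D. Wick, ``Weighted Alpert wavelets,'' \emph{J. Fourier Anal. Appl.}, vol. 27, 2021.
\bibitem{kkmr} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``On the power of preconditioning in sparse linear regression,'' in \emph{IEEE Symp. Foundations of Computer Science}, 2021.
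\bibitem{peller} V. V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{dj} D. L. Donoho and I. M. Johnstone, ``Ideal spatial adaptation by wavelet shrinkage,'' \emph{Biometrika}, vol. 81, 1994.
\bibitem{jmd} P. Jain, R. Meka, and I. S. Dhillon, ``Guaranteed rank minimization via singular value projection,'' in \emph{Advances in Neural Information Processing Systems}, 2010.
\bibitem{gross} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{afwz} E. Abbe, J. Fan, K. Wang, and Y. Zhong, ``Entrywise eigenvector analysis of random matrices with low expected rank,'' \emph{Ann. Statist.}, vol. 48, 2020.
\bibitem{versh} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012.
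\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{tsyb} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
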